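# The cost of a maximum-likelihood certificate near capacity

Claude

*Autonomous unpublished manuscript*

**Abstract**—A linear programming (LP) relaxation can certify that a decoded codeword is the maximum-likelihood codeword, or is within a given proximity gap of it. It is shown that such certificates necessarily become expensive near capacity. The channel is either the binary-input Gaussian channel or a binary-input symmetric channel with finitely many outputs, positive transition probabilities and nonzero capacity. Take any code of length $N\ge\epsilon^{-2}$, linear or not, whose gap to capacity and equivocation per bit are at most a small $\epsilon$. Every relaxation that certifies a proximity gap of $\epsilon N$ with probability at least $1/2$ has more than $N\epsilon^{-\beta}$ inequalities, where $\beta>0$ depends only on the channel. Auxiliary variables are unrestricted. The bound persists if the decoder chooses adaptively among $e^{\epsilon N}$ relaxations and branches on code bits with up to $e^{\epsilon N}$ leaves. Hence on these channels LP decoding, unlike belief propagation, cannot achieve capacity with a representation of bounded size per bit.

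## I. Introduction

The main attraction of linear programming (LP) decoding [1] is its maximum-likelihood (ML) certificate: an integral optimum is provably the most likely codeword. Goldenberg and Burshtein [2] extended this guarantee to other decoders. If the cost of a codeword found by belief propagation (BP) exceeds the LP optimum by at most a *proximity gap* $\delta$, the codeword is said to have the approximate ML certificate (AMLC). They observed that any LP formulation can serve this purpose and that tighter formulations give smaller gaps. This raises the question of how large the LP must be to keep up with a decoder that operates near capacity.

Feldman and Stein [3] showed that LP decoding can achieve capacity, using expander codes whose inner codes grow as the rate approaches capacity. Published negative results concern particular codes and relaxations. They cover the standard LP for regular and spatially coupled low-density parity-check (LDPC) codes [4], [5], redundant checks [6], and the Sherali–Adams and Lasserre hierarchies on random LDPC codes [7].

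A converse for all codes must deal with auxiliary variables, and for BP these variables change the answer. Without them, a parity-check matrix within $\epsilon$ of capacity needs order $\log(1/\epsilon)$ ones per bit [8]. With them, BP achieves capacity on graphs of bounded size per bit, on the erasure channel [9] and, at certain rates, on every binary-input symmetric channel [10].

General lower bounds on LPs with auxiliary variables go back to Yannakakis [11], and exponential bounds have recently been obtained in [12], [13]. Applied directly to a code, the method of [13] gives a bound exponential in the dual distance. For sparse-graph codes this is less than the block length.

In this paper we show that auxiliary variables cannot make the certificate cheap. For the channels specified in Section II, every LP that gives the AMLC with gap $\epsilon N$, on any sufficiently long code within $\epsilon$ of capacity, needs more than $N\epsilon^{-\beta}$ inequalities. The result covers trellis, turbo, polar and nonbinary formulations and all their liftings. It also covers mixed-integer decoding [14], adaptively added constraints [15] and branch-and-bound [16], as long as the number of alternatives is at most $e^{\epsilon N}$. To our knowledge, no superlinear bound valid for all codes and all formulations has been published. One consequence is that there are codes which BP decodes on a graph of linear size, while branch-and-bound over any LP of comparable size needs exponentially many leaves to certify the result.

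The proof uses three known ideas: the factorization of [11], the information-theoretic treatment of such factorizations [17], and the fact that the output of a good code is nearly i.i.d. [18]. The new step samples terms of the LP dual and then pairs codewords with channel outputs afresh, by a sequential coupling in the style of Marton [19].

Section II defines the model. Section III proves the main result, Section IV gives examples and discusses the scope of the bound, and Section V concludes.

## II. Preliminaries

Consider a memoryless binary-input output-symmetric channel with transition law $Q(y|c)$ and capacity $C>0$. We assume one of the following:

- the output alphabet is finite and all transition probabilities are positive, as in the binary symmetric channel (BSC);
- the channel is the binary-input additive white Gaussian noise channel.

Logarithms are natural, and $h$ is the binary entropy function. Let $q=\frac12Q(\cdot|0)+\frac12Q(\cdot|1)$. By symmetry, $D(Q(\cdot|c)\|q)=C$ for both inputs. If the transmitted word $\mathbf c$ has law $\pi$ and the output $\mathbf y$ has law $\pi Q$, then

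$$D(\pi Q\,\|\,q^N)=NC-I(\mathbf c;\mathbf y).\tag{1}$$

A code $\mathcal C\subseteq\{0,1\}^N$ of rate $R=\frac1N\log|\mathcal C|$, used with equiprobable codewords, is *$\epsilon$-close to capacity* if

$$R\ge C-\epsilon,\qquad H(\mathbf c|\mathbf y)\le\epsilon N .$$

By Fano's inequality, the second condition holds whenever some decoder has bit error probability $P_b$ with $h(P_b)\le\epsilon$.

Write $\gamma(y)=\log\frac{Q(y|0)}{Q(y|1)}$ and $\gamma(\mathbf y)=(\gamma(y_i))_{i\le N}$. The cost of $\mathbf x\in[0,1]^N$ is

$$\mathrm P_{\mathbf y}(\mathbf x)=\sum_{i=1}^N x_i\gamma(y_i).$$

A *relaxation of size $r$* is a set of the form $\{\mathbf x:\ (\mathbf x,\boldsymbol\omega)\text{ is feasible for some }\boldsymbol\omega\}$. Feasibility is defined by at most $r$ linear inequalities and any number of linear equations. The dimension of $\boldsymbol\omega$ and the coefficients are arbitrary. We take relaxations to lie in $[0,1]^N$. Imposing this costs at most $2N$ inequalities, which affects only the constants below.

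To include adaptive methods, define an *$(r,M)$-scheme* for $\mathcal C$ as follows.

1. It has a fixed pool of at most $M$ relaxations of size $r$. A *node* is a member of the pool together with equations fixing some code bits to $0$ or $1$.
2. On receiving $\mathbf y$, it lists at most $M$ nodes by an arbitrary measurable rule. Every codeword must lie in some listed node.
3. It returns $v(\mathbf y)$, the minimum of $\mathrm P_{\mathbf y}$ over the listed nodes.

An ordinary LP decoder has $M=1$. A branch-and-bound search on code bits lists its leaves. Adding up to $m$ constraints from a fixed list of $L$ requires a pool of size at most $(L+1)^m$. Declaring a fixed set of $m$ auxiliary variables to be binary requires a pool of size $2^m$.

For a codeword $\mathbf x$, define the gap

$$G(\mathbf x,\mathbf y)=\mathrm P_{\mathbf y}(\mathbf x)-v(\mathbf y),\qquad 0\le G(\mathbf x,\mathbf y)\le\|\gamma(\mathbf y)\|_1 .$$

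Following [2], a codeword $\hat{\mathbf c}$ satisfies $\mathrm{AMLC}(\delta)$ if $G(\hat{\mathbf c},\mathbf y)\le\delta$. The case $\delta=0$ is the exact ML certificate.

## III. The size of a certificate near capacity

We first work with averages and let $\mathbf c$ have an arbitrary law $\pi$ on $\mathcal C$. Until Section III-D we assume that

$$D(\pi Q\|q^N)\le\epsilon N,\qquad \mathbb E\,G(\mathbf c,\mathbf y)\le\epsilon N,\qquad M\le e^{\epsilon N}.\tag{2}$$

We may also assume $N\ge1/\epsilon$, because taking several independent copies of the code and the scheme preserves (2) and the ratio $r/N$. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $\epsilon\to0$. They depend on the channel but not on $N$, the code or the scheme.

Suppose node $t$ is listed at $\mathbf y$ and contains the codeword $\mathbf x$. LP duality gives

$$G(\mathbf x,\mathbf y)=\sum_{k=1}^{r+1}a_{t,k}(\mathbf y)\,b_{t,k}(\mathbf x),\qquad a_{t,k},\,b_{t,k}\ge0 .\tag{3}$$

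For $k\le r$, $a_{t,k}$ is an optimal dual multiplier of the $k$th inequality, and $b_{t,k}(\mathbf x)$ is the slack of that inequality at a fixed feasible pair $(\mathbf x,\boldsymbol\omega)$. In the last term, $b_{t,r+1}=1$ and $a_{t,r+1}(\mathbf y)$ is the optimum of the node minus $v(\mathbf y)$.

The idea is to sample $n$ terms of (3) for a codeword and an output that are independent. Such a sample carries order $n\log(r/N)$ nats about the pair. Conditioned on the sample, we pair codewords and outputs again so that they resemble a channel input and its output. The sampled terms keep their size while the whole sum shrinks by a power of $\epsilon$. The sample must therefore have become more predictable, by order $n\log(1/\epsilon)$ nats. But the new pairing supplies only a constant multiple of the information that the sample carried.

### A. A lower bound on the gap of an independent pair

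Let $X\sim\pi$ and $Y\sim\pi Q$ be *independent*, and let $T$ be the first node listed at $Y$ that contains $X$.

**Lemma 1.** *For sufficiently small $\epsilon$,*

$$H(T)+2\epsilon N\le\sqrt\epsilon\,N,\qquad \Pr\big(G(X,Y)\ge CN/3\big)=1-O(\epsilon).$$

*Proof:* See Appendix A.

### B. An upper bound obtained by sampling

The next lemma changes the output distribution of a code while keeping the conditional law of the output close to the channel. It is essential that the first bound is linear in $\Delta$.

**Lemma 2.** *There is a constant $A$, depending only on the channel, with the following property. Let $\pi'$ be a law on $\{0,1\}^N$ and $\nu$ a law on output vectors, with*

$$\Delta=D(\pi'Q\|q^N)+D(\nu\|q^N)<\infty .$$

*Then there is a triple $(\mathbf c,\mathbf y,\mathbf z)$ in which $\mathbf c\sim\pi'$, $\mathbf y$ is the channel output for $\mathbf c$, $\mathbf z\sim\nu$, and*

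$$\mathbb E\,D\big(P_{\mathbf z|\mathbf c}\,\|\,Q(\cdot|\mathbf c)\big)\le A\Delta,\qquad \mathbb E\|\gamma(\mathbf y)-\gamma(\mathbf z)\|_1\le A\sqrt{N\Delta}.$$

*Proof:* See Appendix B.

Now suppose that for each node $t$ we have nonnegative functions $f_{t,k},g_{t,k}$, $1\le k\le m$, such that

$$F_t(\mathbf x,\mathbf y):=\sum_{k=1}^m f_{t,k}(\mathbf y)g_{t,k}(\mathbf x)\le G(\mathbf x,\mathbf y)\tag{4}$$

whenever $t$ is listed at $\mathbf y$ and contains the codeword $\mathbf x$. Put $F=F_T(X,Y)$, and fix $d>0$ and an integer $n\ge1$.

Given $(X,Y,T)$, draw $n$ independent indices from $\{0,\dots,m\}$. Index $0$ has probability $d/(d+F)$, and index $k\ge1$ has probability $f_{T,k}(Y)g_{T,k}(X)/(d+F)$. Let $S=(S_0,\dots,S_m)$ count how often each index is drawn. Define

$$J=I(T,S;X,Y)+2\epsilon N,\qquad \bar G=\epsilon N+A\sqrt{NJ}.$$

**Lemma 3.** *If $\bar G\le d$, then*

$$\mathbb E\log(1+F/d)\le\log2+\frac1n\min\big\{H(S|X,Y,T),\ (A+1)J\big\}.$$

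*Proof:* Let $U=(T,S)$. For each value $u$, apply Lemma 2 to the conditional laws of $X$ and of $Y$ given $U=u$, and call the resulting divergence sum $\Delta_u$. This defines $(U,\mathbf c,\mathbf y,\mathbf z)$ with three properties:

- $(U,\mathbf c)$ has the law of $(U,X)$;
- $(U,\mathbf z)$ has the law of $(U,Y)$;
- $(\mathbf c,\mathbf y)$ is an input–output pair with input law $\pi$.

Since $X$ and $Y$ are independent, $I(U;X)+I(U;Y)\le I(U;X,Y)$. Together with (2) and data processing, this gives

$$\mathbb E\,\Delta_U=2D(\pi Q\|q^N)+I(U;\mathbf y)+I(U;Y)\le J .$$

The vectors $\mathbf y$ and $\mathbf z$ have the same law, so $\mathbb E\,v(\mathbf y)=\mathbb E\,v(\mathbf z)$. Lemma 2 and Jensen's inequality now yield

$$\mathbb E\,G(\mathbf c,\mathbf z)\le\mathbb E\,G(\mathbf c,\mathbf y)+\mathbb E\|\gamma(\mathbf y)-\gamma(\mathbf z)\|_1\le\bar G\le d,\tag{5}$$

$$I(U;\mathbf c,\mathbf z)\le I(U;\mathbf c)+\mathbb E\,D\big(P_{\mathbf z|\mathbf c,U}\|Q(\cdot|\mathbf c)\big)\le(A+1)J.\tag{6}$$

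Almost surely, $T$ is listed at $\mathbf z$ and contains $\mathbf c$. Hence $F':=F_T(\mathbf c,\mathbf z)$ satisfies $\mathbb E F'\le d$, by (4) and (5).

Let $p(s|\mathbf x,\mathbf w,t)$ be the multinomial law used to draw $S$ when $(X,Y,T)=(\mathbf x,\mathbf w,t)$. Then

$$\begin{aligned}\log p(s|\mathbf x,\mathbf w,t)+n\log\big(d+F_t(\mathbf x,\mathbf w)\big)={}&\log\frac{n!\,d^{s_0}}{\prod_k s_k!}+\sum_{k\ge1}s_k\log g_{t,k}(\mathbf x)\\&+\sum_{k\ge1}s_k\log f_{t,k}(\mathbf w),\end{aligned}$$

where terms with $s_k=0$ are omitted. The right side is a function of $(t,s,\mathbf x)$ plus a function of $(t,s,\mathbf w)$. Its expectation is therefore the same at $(U,X,Y)$ as at $(U,\mathbf c,\mathbf z)$. Both functions are integrable: the first takes finitely many values, and the left side is integrable at $(U,X,Y)$. It follows that

$$\begin{aligned}-H(S|X,Y,T)+n\,\mathbb E\log(d+F)&=\mathbb E\log p(S|\mathbf c,\mathbf z,T)+n\,\mathbb E\log(d+F')\\&\le-H(S|\mathbf c,\mathbf z,T)+n\log(2d),\end{aligned}$$

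by Gibbs' and Jensen's inequalities. Thus

$$n\big(\mathbb E\log(1+F/d)-\log2\big)\le H(S|X,Y,T)-H(S|\mathbf c,\mathbf z,T).$$

Dropping the last term proves the first bound. For the second, note that $H(S|X,Y,T)\le H(S|Y,T)=H(S|\mathbf z,T)$. The right side is then at most $I(S;\mathbf c|\mathbf z,T)\le I(U;\mathbf c,\mathbf z)$, and (6) applies. ∎

### C. Application to the LP dual

**Proposition 1.** *Let $\beta_0=1/(30(A+1))$. If (2) holds and $\epsilon$ is sufficiently small, then $r\ge N\epsilon^{-\beta_0}$.*

*Proof:* Suppose not. Put $K=2\epsilon^{-\beta_0}$ and $\ell=\log(1/\epsilon)$, so that $r+1\le NK$. We apply Lemma 3 twice: first to show that large terms of (3) are negligible, then to the remaining terms.

*Normalization.* For each value $t$ of $T$, discard the terms with $\mathbb E[b_{t,k}(X)|T=t]=0$, and rescale the others so that this expectation is $1$. Average (3) over the law of $X$ given $T=t$. Whenever $t$ is listed at $\mathbf y$, this gives

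$$\sum_k a_{t,k}(\mathbf y)\le\|\gamma(\mathbf y)\|_1 .$$

Call index $k$ *large* if $a_{T,k}(Y)>K^2$ or $b_{T,k}(X)>K^2$. By Markov's inequality, the number $B$ of large indices satisfies

$$\mathbb E B\le\frac{O(N)}{K^2}+\frac{r+1}{K^2}\le\frac{2N}K .$$

Write $G(X,Y)=F^{\rm large}+F^{\rm small}$, according to whether the index is large.

*Large terms.* The contribution of a term $ab$ to $F^{\rm large}$ is

$$\big(a\mathbf 1_{a>K^2}\big)\,b+\big(a\mathbf 1_{a\le K^2}\big)\big(b\mathbf 1_{b>K^2}\big).$$

So $F^{\rm large}$ has the form (4) with $m\le2NK$, and at most $B$ of its summands are nonzero. Take $n=\lceil2N/K\rceil$ and $d=NK^{-1/3}$. Counting the possible vectors $S$ gives

$$H(S|X,Y,T)\le\mathbb E\log\binom{n+B}{n}\le(n+\mathbb EB)\log2\le2n\log2 .$$

With Lemma 1, it also gives

$$J\le\sqrt\epsilon N+\log\binom{n+m}{n}\le\sqrt\epsilon N+n\log\big(e(1+K^2)\big)=O\!\left(\frac{N\log K}{K}\right).$$

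Therefore $\bar G\le d$ for small $\epsilon$, and Lemma 3 gives $\mathbb E\log(1+F^{\rm large}/d)\le3\log2$. By Markov's inequality,

$$\Pr\big(F^{\rm large}\ge CN/6\big)\le\frac{3\log2}{\log(1+CK^{1/3}/6)}=o(1).$$

Combining this with Lemma 1,

$$\Pr\big(F^{\rm small}\ge CN/6\big)=1-o(1).\tag{7}$$

*Small terms.* The sum $F^{\rm small}$ has the form (4) with $m\le NK$ and summands $(a\mathbf 1_{a\le K^2})(b\mathbf 1_{b\le K^2})$, each at most $K^4$. Take $n=\lceil\sqrt\epsilon N\rceil$ and $d=\epsilon^{1/5}N$.

Let $p_1$ be the law of a single draw given $(X,Y,T)$. Let $\rho$ give mass $1/2$ to index $0$ and mass $1/(2m)$ to each other index. Then

$$D(p_1\|\rho)\le\log\max\left\{2,\ \frac{2NK^5}{d+F^{\rm small}}\right\}.$$

This is at most $5\log K+O(1)$ on the event in (7), and at most $5\log K+\ell/5+O(1)$ always. Hence $\mathbb E D(p_1\|\rho)\le5\beta_0\ell+o(\ell)$. The draws are conditionally independent, so

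$$J\le H(T)+2\epsilon N+n\,\mathbb E D(p_1\|\rho)\le n\big(5\beta_0\ell+o(\ell)\big).$$

In particular $\bar G=O(N\epsilon^{1/4}\sqrt\ell)\le d$. Lemma 3 and (7) now give

$$(1-o(1))\log\Big(1+\frac C6\,\epsilon^{-1/5}\Big)\le\log2+5(A+1)\beta_0\ell+o(\ell).$$

The left side is $\ell/5-o(\ell)$ and the right side is $\ell/6+o(\ell)$. This is a contradiction for small $\epsilon$. ∎

### D. Statement of main result

**Theorem 1.** *For each channel of Section II there are constants $\beta,\epsilon_0>0$ with the following property. Let $N^{-1/2}\le\epsilon\le\epsilon_0$, and let $\mathcal C$ be any code of length $N$ that is $\epsilon$-close to capacity. For every $(r,M)$-scheme with*

$$r\le N\epsilon^{-\beta},\qquad M\le e^{\epsilon N},$$

*the probability that some codeword satisfies $\mathrm{AMLC}(\epsilon N)$ is less than $1/2$. For finite output alphabets, $\beta$ and $\epsilon_0$ depend only on lower bounds for $C$ and for the transition probabilities.*

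*Proof:* Suppose the probability is at least $1/2$. Replace the listing rule by the one that chooses, for each $\mathbf y$, an admissible list with the largest value $v(\mathbf y)$. This can only decrease $G$.

After this replacement, $G(\mathbf c,\mathbf y)$ is a minimum over lists of maxima of the functions $\langle\gamma(\mathbf y),\mathbf c-\mathbf x\rangle$, with $\mathbf x\in[0,1]^N$. Changing $y_i$ to $y_i'$ therefore changes $G$ by at most $|\gamma(y_i)-\gamma(y_i')|$. By the Efron–Stein inequality, $\mathrm{Var}(G(\mathbf c,\mathbf y)\,|\,\mathbf c)=O(N)$.

Let $\mathbf c_{\rm ML}$ be an ML codeword. If any codeword satisfies the AMLC, then so does $\mathbf c_{\rm ML}$. Also,

$$0\le\mathrm P_{\mathbf y}(\mathbf c)-\mathrm P_{\mathbf y}(\mathbf c_{\rm ML})=\log\frac{\Pr(\mathbf c_{\rm ML}|\mathbf y)}{\Pr(\mathbf c|\mathbf y)}\le-\log\Pr(\mathbf c|\mathbf y).$$

The last expression has mean $H(\mathbf c|\mathbf y)\le\epsilon N$, so it exceeds $10\epsilon N$ with probability at most $1/10$. Thus $G(\mathbf c,\mathbf y)\le11\epsilon N$ with probability at least $2/5$.

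Let $\mathcal C'$ consist of the codewords for which this event has conditional probability at least $1/5$. Then $\mathcal C'$ contains a fraction $w\ge1/5$ of the code. For $\mathbf c\in\mathcal C'$, Chebyshev's inequality gives

$$\mathbb E[G(\mathbf c,\mathbf y)\,|\,\mathbf c]\le11\epsilon N+O(\sqrt N)=O(\epsilon N).$$

Let $\pi$ and $\pi'$ be uniform on $\mathcal C$ and $\mathcal C'$. Revealing whether $\mathbf c\in\mathcal C'$ raises the average output divergence by at most $\log 2$. By (1),

$$w\,D(\pi'Q\|q^N)\le D(\pi Q\|q^N)+\log2\le2\epsilon N+\log2 .$$

So $\pi'$ satisfies (2) with $A_1\epsilon$ in place of $\epsilon$, for a constant $A_1\ge1$. Proposition 1 gives $r\ge N(A_1\epsilon)^{-\beta_0}$, which exceeds $N\epsilon^{-\beta_0/2}$ for small $\epsilon$. The theorem follows with $\beta=\beta_0/2$.

For finite output alphabets, every constant used depends only on lower bounds for $C$ and $\min Q(y|c)$; see the appendices. ∎

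## IV. Examples and Discussion

A successful LP decoder produces the certificate with $\delta=0$. Taking $\epsilon$ proportional to $K^{-1/\beta}$ in Theorem 1 and using Fano's inequality gives a converse for ordinary LP decoding.

**Corollary 1.** *Fix a channel of Section II and a sufficiently large $K$. Any sequence of codes with $N\to\infty$ and vanishing frame error probability under LP decoding with at most $KN$ inequalities has $\limsup R\le C-K^{-1/\beta}$.*

The first example compares certification with BP on the same code. Kasai [10, Theorem 1.1] proves the following for spatially coupled MacKay–Neal codes of fixed degrees and rate $3/j$ bits, $j\ge4$. On every binary-input symmetric channel of larger capacity, there is a sequence of such codes whose rate tends to $3/j$ and whose BP bit error probability tends to zero. The LP of [1] on their graphs has $O(N)$ inequalities.

Fix any $K$, and choose $\epsilon\le\epsilon_0$ with $\epsilon^{-\beta}\ge K$, using constants that are valid for all BSCs with capacity near the code rate. Take a BSC whose capacity exceeds the rate by less than $\epsilon/2$. The codes are then $\epsilon$-close to capacity for large $N$. Thus BP has vanishing bit error probability, yet branch-and-bound over *any* relaxation with $KN$ inequalities needs more than $e^{\epsilon N}$ leaves to certify a gap of $\epsilon N$ with probability $1/2$.

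The second example is polar codes. They attain vanishing frame error probability at rate $C-N^{-\mu}$ for some $\mu>0$ [20], and the LP on their factor graph has $O(N\log N)$ inequalities [21]. Apply Theorem 1 with $\epsilon=(\log N)^{-2/\beta}$. For these codes, reaching a proximity gap of $\epsilon N$ with probability $1/2$ requires more than $\exp\big(N/(\log N)^{2/\beta}\big)$ leaves. The same holds, with a different power of $\log N$, for every relaxation of size $N\,\mathrm{polylog}\,N$.

We also note the following points.

- Some restriction on the channel is necessary. On the erasure channel all points consistent with the received bits have the same cost, so the gap is always zero.

- For Proposition 1 with $M=1$, the erasure channel is the only exception among symmetric channels with finitely many outputs, if the constants are adjusted. Suppose some outputs have infinite $\gamma$, in which case the LP fixes those bits, and some have finite nonzero $\gamma$. Condition on the positions and values of the fixed bits. The other positions see a channel of Section II, and the restricted LP still has size $r$. By the chain rule, the conditional output divergence is at most $\epsilon N$ on average, and so is the conditional expected gap. For large $N$, Markov's inequality gives a conditioning with $\Omega(N)$ free positions and both quantities at most $4\epsilon N$. Proposition 1 applies to it.

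- The theorem concerns the schemes of Section II. It does not cover semidefinite programs, or relaxations drawn from a pool larger than $e^{\epsilon N}$. In particular, it does not cover a relaxation built around the decoded codeword, such as the test that compares its distance from $\mathbf y$ with half the minimum distance.

- We do not claim that the polynomial dependence on $1/\epsilon$ is tight. The size per bit in [3] is exponential in the length of the inner code. We were unable to decide whether a size polynomial in $1/\epsilon$ suffices when auxiliary variables are allowed.

## V. Conclusion

On the BSC, the Gaussian channel and the other channels of Section II, an LP certificate for a long code within $\epsilon$ of capacity needs a number of inequalities per bit that grows at least as a power of $1/\epsilon$. This holds for every code and every choice of auxiliary variables. Allowing a proximity gap of $\epsilon N$, or a search over $e^{\epsilon N}$ branches, does not remove the cost. Near capacity, certifying a codeword by linear programming therefore requires a larger representation of the code than decoding it by belief propagation.

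## Appendix A: Proof of Lemma 1

A node consists of a pool index and a word $\sigma\in\{0,1,*\}^N$ that records the fixed bits. Let $|\sigma|$ be the number of fixed bits.

Condition on $Y=\mathbf w$. Then $T$ is a function of $X$ with at most $M$ values. Let $\tilde Y$ be a fresh channel output for $X$. Given $T$, each fixed coordinate of $\tilde Y$ has divergence $C$ from $q$. Divergence from a product law is superadditive, so

$$C\,\mathbb E|\sigma|\le\mathbb E\,D(P_{\tilde Y|T}\|q^N)=D(\pi Q\|q^N)+I(T;\tilde Y)\le2\epsilon N .$$

Average over $\mathbf w$. By subadditivity and concavity of entropy,

$$H(T)\le\log M+N\,h(2\epsilon/C)+(2\epsilon N/C)\log2=O\big(\epsilon N\log(1/\epsilon)\big).$$

This proves the first claim.

For the second, let $\iota(\mathbf x,\mathbf y)=\log\big(Q(\mathbf y|\mathbf x)/q^N(\mathbf y)\big)$. Realize $Y$ as the output for a codeword $\mathbf c$ independent of $X$. Since $v(Y)\le\mathrm P_Y(\mathbf c)$,

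$$G(X,Y)\ge\iota(\mathbf c,Y)-\iota(X,Y).$$

Given $\mathbf c$, the first term is a sum of $N$ independent variables with mean $C$ and bounded variance. It is therefore at least $2CN/3$ with probability $1-O(1/N)$.

Under $\pi\times q^N$, the variable $e^{\iota}$ has mean $1$, so the event $\iota\ge CN/3$ has probability at most $e^{-CN/3}$. The law of $(X,Y)$ has divergence at most $\epsilon N$ from $\pi\times q^N$. Data processing gives

$$\Pr\big(\iota(X,Y)\ge CN/3\big)\le\frac{\epsilon N+\log2}{CN/3}.$$

Both error probabilities are $O(\epsilon)$, because $N\ge1/\epsilon$. ∎

## Appendix B: Proof of Lemma 2

We first treat $N=1$. Let $c$ be a bit with any prior and $y$ its output, with law $p$. Put $\Delta=D(p\|q)+D(\nu\|q)$. We construct a kernel $\kappa$ with $p\kappa=\nu$ and obtain $z$ by applying $\kappa$ to $y$.

*Finite alphabets.* Let $\mu=\min Q(y|c)>0$, and let $\tau$ be the total variation distance between $p$ and $\nu$. Pinsker's inequality and the triangle inequality give $\tau\le\sqrt\Delta$.

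Take $\kappa$ from a maximal coupling of $p$ and $\nu$. Every letter has $p$-probability at least $\mu$, so $\kappa$ changes any given letter with probability at most $\tau/\mu$. Hence $\|Q(\cdot|c)\kappa-Q(\cdot|c)\|_1\le2\tau/\mu$ for both inputs. Bounding divergence by $\chi^2$ distance,

$$D\big(Q(\cdot|c)\kappa\,\|\,Q(\cdot|c)\big)\le\frac{4\Delta}{\mu^3},\qquad \mathbb E|\gamma(y)-\gamma(z)|\le2\sqrt\Delta\,\log\frac1\mu .$$

*Gaussian channel.* The Gaussian convolution of a compactly supported law on $\mathbb R$ satisfies a logarithmic Sobolev inequality [22]. By [23], $q$ therefore satisfies the transport inequality $W_2^2(\cdot,q)\le A'D(\cdot\|q)$ for a constant $A'$, where $W_2$ is the quadratic Wasserstein distance.

Let $\kappa$ be the monotone map from $p$ to $\nu$, and set $\zeta=\gamma(z)-\gamma(y)$. Since $\gamma$ is linear, $\mathbb E\zeta^2=O(\Delta)$, which proves the second bound.

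For the first bound, put $s=(-1)^c$, $\xi=\mathbb Es$ and $\theta=\tanh(\gamma(y)/2)$. Then $\iota(c,y)=\log(1+s\theta)$ and $p=(1+\xi\theta)q$. Pinsker's inequality gives $\xi^2=O(\Delta)$. Using $I(c;z)\le I(c;y)\le\mathbb E\iota(c,y)$,

$$\begin{aligned}\mathbb E D\big(P_{z|c}\|Q(\cdot|c)\big)&=I(c;z)+D(\nu\|q)-\mathbb E\iota(c,z)\\&\le\Delta+\mathbb E\big[\iota(c,y)-\iota(c,z)\big].\end{aligned}$$

As a function of $\gamma$, $\iota$ has derivative $(s-\theta)/2$ and second derivative in $[-1/4,0]$. Moreover,

$$\big|\mathbb E[s|y]-\theta\big|=\frac{|\xi|(1-\theta^2)}{1+\xi\theta}\le2|\xi| .$$

Since $\zeta$ is a function of $y$, Taylor's formula bounds the last expectation by $|\xi|\,\mathbb E|\zeta|+\mathbb E\zeta^2/8=O(\Delta)$.

*General $N$.* Draw $(\mathbf c,\mathbf y)$ and generate $z_1,\dots,z_N$ in order. At step $i$, let $p_i$ be the law of $y_i$ given $y_{<i}$, and let $\nu_i=\nu(\cdot|z_{<i})$. Obtain $z_i$ by applying to $y_i$ the single-letter kernel $\kappa_i$ that takes $p_i$ to $\nu_i$, using fresh randomness.

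Given $y_{<i}$, the vector $z_{<i}$ is independent of $(\mathbf c,y_i)$. So $z_i$ has law $\nu_i$ given $(y_{<i},z_{<i})$, and consequently $\mathbf z\sim\nu$. With $\Delta_i=D(p_i\|q)+D(\nu_i\|q)$, the chain rule gives $\sum_i\mathbb E\Delta_i=\Delta$.

Given $(\mathbf c,y_{<i},z_{<i})$, the law of $z_i$ is $Q(\cdot|c_i)\kappa_i$. The chain rule and convexity of divergence then give

$$\mathbb E D\big(P_{\mathbf z|\mathbf c}\|Q(\cdot|\mathbf c)\big)\le\sum_i\mathbb E D\big(Q(\cdot|c_i)\kappa_i\,\|\,Q(\cdot|c_i)\big)\le A\sum_i\mathbb E\Delta_i=A\Delta .$$

Finally, by the Cauchy–Schwarz inequality,

$$\mathbb E\|\gamma(\mathbf y)-\gamma(\mathbf z)\|_1\le A\sum_i\mathbb E\sqrt{\Delta_i}\le A\sqrt{N\Delta}. \qquad ∎$$
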